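\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bgamma}{{\boldsymbol\gamma}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\hth}{{\widehat{\boldsymbol\theta}}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Elementary Proof of the Learning Bound\\ for Parameter Transfer Learning}
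\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the learning bound of Kumagai (2016) for a linear predictor whose
feature mapping is learned on a different task. We give a short proof that
assumes no result from learning theory and uses only the inequalities of Jensen
and Markov as probabilistic tools. The hypotheses, the algorithm and the
confidence level are unchanged, and the conclusion is stronger: the term that
grows with the number of target samples disappears. Two coefficients of the
original statement differ from those that its proof yields. We show that the
printed values are false in general, and that our bound recovers them for the
ridge regularizer.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When labeled data are scarce, it is common to learn a feature mapping
$\psi_{\bth}$ from a plentiful source and to fit only a linear predictor on the
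target task. This procedure is called \emph{parameter transfer}
(\citet{pan}). It includes \emph{self-taught learning} (\citet{raina}), in which
the source data are unlabeled. The feature mappings of interest, such as sparse
coding, may be stable only under perturbations of $\bth$ whose admissible size
depends on the input. The main theorem of \citet[Theorem~1]{kumagai} bounds the
excess risk under this weak form of stability.

The original proof introduces an auxiliary predictor, trained on the target
samples with the ideal feature mapping, and has three parts. First, Hoeffding's
inequality carries the closeness of the learned and ideal features from the
samples to the population. Second, a perturbation lemma for strongly convex
minimization compares the actual predictor with the auxiliary one. Third, the
auxiliary predictor is controlled by the fast-rate theorem of \citet{sss}, which
in turn rests on localized Rademacher complexities and peeling.

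Our purpose is to prove the theorem without these ingredients. We observe that
the hypothesis of the theorem is already a statement about the population: if
$n$ independent inputs are all likely to be stable, then the unstable inputs
are likely to have mass at most $1/(n+1)$. The two feature mappings can therefore
be exchanged in the expected risk, at one fixed weight vector. This makes the
first two parts and the auxiliary predictor unnecessary. What remains is a
problem with fixed features, which we settle by estimating a single exponential
moment.

After a review of earlier work, Section~\ref{sec:bound} states the bound, and
Section~\ref{sec:proof} contains its entire proof. Section~\ref{sec:const} deals
with the two misprinted coefficients and is not needed for that proof.
Section~\ref{sec:concl} gives closing remarks.

\subsection{Related Work}

The setting and both definitions below are due to \citet{kumagai}. A journal
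version is \citet{kk}; we have seen only its abstract, and our comparisons refer
to the 2016 text. The permissible radius of perturbation goes back to the
analysis of sparse coding by \citet{mehta}, who pass from stability on the
training samples to stability on new samples by a ghost-sample argument.

For fixed features, the estimate that we need is of the type proved by
\citet{sss}. Estimates for general strongly convex Lipschitz losses follow from
algorithmic stability, with a factor $\log n$ in \citet{kz} and without it in
\citet{nn}. The latter proof uses the Hoeffding decomposition, a weak-type
inequality and interpolation. Linear predictors allow a much shorter argument.

That argument is assembled from known ideas. Keeping a negative quadratic term
inside a supremum is the offset method of \citet{lrs}. Exponential moments of
such suprema are treated by symmetrization and contraction in \citet{lr} and
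\citet{krv}. Our Lemma~\ref{lem:rep} is a one-sample combination of
symmetrization with the contraction principle (\citet[Theorem~4.12]{lt}), which
we prove by comparing a maximum and a product instead of distinguishing cases.
Linearizing a squared norm by a Gaussian vector is also standard (e.g.\
\citet{hkz}). Our contribution is the reduction of the transfer problem to fixed
features, and the short, complete proof that results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning Bound for Parameter Transfer}\label{sec:bound}

\subsection{Problem Setting}

Let $P$ be the target distribution on $\calX\times\calY$, and let $\Theta$ be a
subset of a normed space. Each $\bth\in\Theta$ determines a feature mapping
$\psi_{\bth}:\calX\to\R^m$ with $\|\psi_{\bth}(\x)\|_2\le R_\psi$. Weight vectors
range over a convex set $\calW\subset\R^m$ on which $\|\w\|_2\le R_{\calW}$. The
loss $\ell$ is convex and $L_\ell$-Lipschitz in its second argument. For target
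samples $(\x_1,y_1),\ldots,(\x_n,y_n)$, we write
\[
\calR(\bth,\w):=\E_{(\x,y)\sim P}\,\ell(y,\langle\w,\psi_{\bth}(\x)\rangle),
\qquad
\widehat{\calR}_n(\bth,\w):=\frac1n\sum_{j=1}^n
\ell(y_j,\langle\w,\psi_{\bth}(\x_j)\rangle).
\]
The regularizer $r:\calW\to\R$ is $1$-strongly convex, that is,
$r-\frac12\|\cdot\|_2^2$ is convex. We put $R_r:=\sup_{\calW}|r|$.

The algorithm uses $N$ source samples to form an estimator $\hth$ of a fixed
parameter $\bth^*\in\Theta$. With $\rho>0$, its output and the baseline are
\[
\hw:=\argmin_{\w\in\calW}\ \widehat{\calR}_n(\hth,\w)+\rho r(\w),
\qquad
\w^*\in\argmin_{\w\in\calW}\ \calR(\bth^*,\w).
\]
We study the excess risk $\calE$ in terms of the source error $\Delta$:
\[
\calE:=\calR(\hth,\hw)-\calR(\bth^*,\w^*),\qquad \Delta:=\|\hth-\bth^*\|.
\]
As in the original proof, the target samples are i.i.d.\ from $P$ and independent
of the source samples, the minimizers exist, the risks are finite, and all maps
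are measurable.

\subsection{Learning Bound under Stability and Learnability}

We recall the two hypotheses of \citet{kumagai}.

\begin{df}[Local Stability]\label{df:stab}
The family $\{\psi_{\bth}\}$ is locally stable if there are a constant $L_\psi>0$
and radii $\epsilon_{\bth}(\x)>0$ such that
$\|\psi_{\bth}(\x)-\psi_{\bth'}(\x)\|_2\le L_\psi\|\bth-\bth'\|$ whenever
$\|\bth-\bth'\|\le\epsilon_{\bth}(\x)$.
\end{df}

\begin{df}[Parameter Transfer Learnability]\label{df:learn}
The estimator $\hth$ satisfies parameter transfer learnability with probability
$1-\bar\delta$ if
$\Pr[\Delta\le\epsilon_{\bth^*}(\x_j)\text{ for all }j=1,\ldots,n]\ge1-\bar\delta$.
\end{df}

For $\delta\in(0,1)$, we abbreviate $\Lambda:=\log(2/\delta)$ and $A:=32+\Lambda$.
The regularization parameter of the original theorem is
\[
\rho_0:=L_\ell R_\psi\sqrt{\frac{8A}{R_rn}}.
\]

\begin{thm}[Learning Bound]\label{thm:main}
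Assume local stability, and parameter transfer learnability with probability
$1-\bar\delta$. For any $\rho>0$, with probability at least
$1-(\delta+2\bar\delta)$,
\begin{equation}\label{eq:main}
\calE\le\frac{16L_\ell^2R_\psi^2\Lambda}{3\rho n}
+\rho\bigl(r(\w^*)-r(\hw)\bigr)
+L_\ell R_{\calW}\left(L_\psi\Delta+\frac{2R_\psi}{n+1}\right).
\end{equation}
For $\rho=\rho_0$, this implies
\begin{equation}\label{eq:tuned}
\calE\le\frac{L_\ell R_\psi}{\sqrt n}
\left(R_{\calW}\sqrt{2\Lambda}+c\sqrt{2R_rA}\right)+L_\ell L_\psi R_{\calW}\Delta,
\end{equation}
where $c=10/3$ if $r\ge0$, and $c=16/3$ for arbitrary $r$.
\end{thm}

Under the same hypotheses, with $\rho=\rho_0$ and the same probability, the bound
of \citet{kumagai} has the form
\begin{equation}\label{eq:old}
\calE\le\frac{L_\ell R_\psi}{\sqrt n}
\left(R_{\calW}\sqrt{2\Lambda}+c\sqrt{2R_rA}\right)+L_\ell L_\psi K\Delta
+L_\ell\sqrt{L_\psi R_{\calW}R_\psi}\left(\frac{R_rn}{2A}\right)^{1/4}\sqrt\Delta .
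\end{equation}
The proof given there yields $K=R_{\calW}$, with $c=4$ if $r\ge0$ and $c=6$ for
arbitrary $r$. (The printed values $K=R_\psi$ and $c=2$ are discussed in
Section~\ref{sec:const}.) Thus \eqref{eq:tuned} has a smaller first term, the
same second term, and no third term. For example, if the hypotheses hold and
$\Delta=O(N^{-1/2})$, then \eqref{eq:tuned} gives the rate $n^{-1/2}$ with $N$ of
order $n$, whereas \eqref{eq:old} requires $N$ of order $n^3$.

\subsection{Proof of Learning Bound}\label{sec:proof}

We use one lemma, which replaces a centered random function by a linear function
with a random sign.

\begin{lem}[Replacement]\label{lem:rep}
Let $V\subset\R^m$ be a bounded set containing $0$, and let $H:V\to\R$ be bounded
and continuous. Suppose that a random function $a:V\to\R$ and a bounded random
vector $\g$ satisfy
\begin{equation}\label{eq:lip}
a(0)=0,\qquad |a(\bv)-a(\bv')|\le|\langle\g,\bv-\bv'\rangle|\quad(\bv,\bv'\in V).
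\end{equation}
If $\sigma$ is an independent uniform sign, then
\[
\E\sup_{\bv\in V}e^{H(\bv)+\E a(\bv)-a(\bv)}
\le\E\sup_{\bv\in V}e^{H(\bv)+2\sigma\langle\g,\bv\rangle}.
\]
\end{lem}

\begin{proof}
Put $\Phi(f):=\sup_Ve^{H+f}$, $\alpha_\pm:=\Phi(\pm2a)$ and
$\beta_\pm:=\Phi(\pm2\langle\g,\cdot\rangle)$. Since $\Phi$ is convex,
\[
\E\Phi(\E a-a)\le\tfrac12\Phi(2\E a)+\tfrac12\E\Phi(-2a)
\le\tfrac12\E[\alpha_++\alpha_-].
\]
It remains to show that $\alpha_++\alpha_-\le\beta_++\beta_-$. By \eqref{eq:lip},
$|a(\bv)|\le|\langle\g,\bv\rangle|$, and so
$\alpha_\pm\le M:=\max\{\beta_+,\beta_-\}$. By \eqref{eq:lip} and the symmetry
between $\bv$ and $\bv'$,
\[
\alpha_+\alpha_-\le\sup_{\bv,\bv'\in V}
e^{H(\bv)+H(\bv')+2|\langle\g,\bv-\bv'\rangle|}=\beta_+\beta_-.
\]
Expanding $(M-\alpha_+)(M-\alpha_-)\ge0$ now gives
$\alpha_++\alpha_-\le M+\beta_+\beta_-/M=\beta_++\beta_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
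We have $\calE=T+D+\rho(r(\w^*)-r(\hw))$, where
\[
T:=\calR(\hth,\w^*)-\calR(\bth^*,\w^*),\qquad
D:=\calR(\hth,\hw)+\rho r(\hw)-\calR(\hth,\w^*)-\rho r(\w^*).
\]

First, we bound $T$. The mass $p:=P\{\x:\epsilon_{\bth^*}(\x)<\Delta\}$ depends
only on the source samples. By independence, Definition~\ref{df:learn} says that
$\E[1-(1-p)^n]\le\bar\delta$. If $p>1/(n+1)$, then
$(1-p)^n<(1+1/n)^{-n}\le1/2$. By Markov's inequality, $p\le1/(n+1)$ therefore
holds with probability at least $1-2\bar\delta$. In that case, local stability
gives
\begin{equation}\label{eq:T}
T\le L_\ell R_{\calW}\,\E_{\x}\|\psi_{\hth}(\x)-\psi_{\bth^*}(\x)\|_2
\le L_\ell R_{\calW}\left(L_\psi\Delta+\frac{2R_\psi}{n+1}\right).
\end{equation}

Second, we bound $D$ conditionally on the source samples, so that
$\psi:=\psi_{\hth}$ is fixed. Let $t:=3\rho/(16L_\ell^2R_\psi^2)$ and
$\kappa:=tn\rho$. On $V:=\calW-\w^*$, the pairs
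\[
a_j(\bv):=t\,\ell(y_j,\langle\w^*+\bv,\psi(\x_j)\rangle)
-t\,\ell(y_j,\langle\w^*,\psi(\x_j)\rangle),\qquad
\g_j:=tL_\ell\,\psi(\x_j)
\]
are independent and satisfy \eqref{eq:lip}. The empirical objective is
$\rho$-strongly convex, so its value at $\w^*$ exceeds its minimum by at least
$\frac\rho2\|\hw-\w^*\|_2^2$. Taking $\bv=\hw-\w^*$, we see that
\[
tnD\le\sup_{\bv\in V}\Bigl\{\sum_{j=1}^n\bigl(\E a_j(\bv)-a_j(\bv)\bigr)
-\frac\kappa2\|\bv\|_2^2\Bigr\}.
\]
Apply Lemma~\ref{lem:rep} to $j=1,\ldots,n$ in turn, each time conditioning on
the other samples and signs and collecting all other terms in $H$. With
independent uniform signs $\sigma_j$ and $\bS:=\sum_j\sigma_j\g_j$, we obtain
\[
\E e^{tnD}
\le\E\sup_{\bv\in V}e^{2\langle\bS,\bv\rangle-\kappa\|\bv\|_2^2/2}
\le\E e^{2\|\bS\|_2^2/\kappa}
=\E e^{2\langle\bgamma,\bS\rangle/\sqrt\kappa},
\]
where $\bgamma$ is an independent standard Gaussian vector in $\R^m$. We average
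over the signs using $\cosh s\le e^{s^2/2}$, and then use the convexity of the
exponential:
\[
\E e^{2\langle\bgamma,\bS\rangle/\sqrt\kappa}
\le\E e^{\sum_j2\langle\bgamma,\g_j\rangle^2/\kappa}
\le\frac1n\sum_{j=1}^n\E e^{2n\langle\bgamma,\g_j\rangle^2/\kappa}
\le\E_{\xi\sim N(0,1)}e^{3\xi^2/8}=2.
\]
The last inequality holds because
$2n\|\g_j\|_2^2/\kappa\le2tL_\ell^2R_\psi^2/\rho=3/8$. By Markov's inequality,
$D\le\Lambda/(tn)$ with conditional, and hence unconditional, probability at least
$1-\delta$. Together with \eqref{eq:T}, this proves \eqref{eq:main}.

Finally, let $\rho=\rho_0$ and $U:=L_\ell R_\psi\sqrt{2R_rA/n}$, so that
$\rho R_r=2U$. The first term of \eqref{eq:main} equals
$\frac{4\Lambda}{3A}U\le\frac43U$. The second is at most $2U$ if $r\ge0$, and at
most $4U$ in general. Since $2/(n+1)\le1/\sqrt n\le\sqrt{2\Lambda/n}$, we obtain
\eqref{eq:tuned}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
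\section{Coefficients in the Original Bound}\label{sec:const}

Theorem~1 of \citet{kumagai} is printed as \eqref{eq:old} with $K=R_\psi$ and
$c=2$. However, the first estimate in its proof contains
$L_\ell L_\psi R_{\calW}\Delta$, which means $K=R_{\calW}$. The third estimate is
\[
\frac{8L_\ell^2R_\psi^2A}{\rho_0n}+\rho_0R_r=2U+2U,
\]
which means $c=4$. That estimate bounds a difference of two values of $r$ by
$R_r$. If $r$ may change sign, $2R_r$ is needed instead, which means $c=6$. The
next proposition shows that no proof can avoid these three corrections
altogether.

\begin{prop}[Necessity of Corrections]\label{prop:false}
Under the hypotheses of Theorem~\ref{thm:main} with $\rho=\rho_0$, inequality
\eqref{eq:old} can fail with probability greater than $\delta+2\bar\delta$ in each
of the following cases:
{\rm(i)} $K=R_\psi$ and $r\ge0$, for any given constant $c$;
{\rm(ii)} $c=2$ and $r\ge0$, for any $K$;
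{\rm(iii)} $c=4$ and $r$ changes sign, for any $K$.
\end{prop}

For the usual regularizer, on the other hand, Theorem~\ref{thm:main} is strong
enough to give the inequality exactly as it is printed.

\begin{prop}[Printed Bound for Ridge Regularization]\label{prop:ridge}
Let $r(\w)=\frac12\|\w\|_2^2$ and $\rho=\rho_0$. Then \eqref{eq:main} implies
\eqref{eq:old} with $c=2$ and any $K\ge0$, in particular with $K=R_\psi$.
\end{prop}

The two propositions are proved in Appendices~\ref{app:false}
and~\ref{app:ridge}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:concl}

We proved the learning bound for parameter transfer (Theorem~\ref{thm:main}) by
applying Markov's inequality twice, once to control the mass of the unstable
inputs and once to an exponential moment. Since two empirical minimizers are
never compared, the cost of transfer is linear in the source error. We did not
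revisit the results of \citet{kumagai} on sparse coding. Their role is to verify
Definitions~\ref{df:stab} and~\ref{df:learn}, and \eqref{eq:tuned} can replace the
original bound wherever its hypotheses have been verified.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix: Proof of Necessity of Corrections}\label{app:false}

In all three cases we take $m=1$, $\calY=\R$, $\ell(y,s)=|y-s|$, $\Theta=[0,1]$,
$\psi_\theta\equiv\theta$, $\epsilon_\theta\equiv1$ and $\widehat\theta=1$. Then
$L_\ell=L_\psi=R_\psi=1$ and $\bar\delta=0$.

For (i), let $\theta^*=1/2$, $y=0$, $\calW=[B-1,B]$ with $B>1$, and
$r(w)=(w-B)^2/2$. Then $R_{\calW}=B$, $R_r=1/2$, and $\calE\ge(B-1)/2$ surely. Fix
$\delta$ and $n>8\Lambda$. As $B\to\infty$, the right-hand side of \eqref{eq:old}
with $K=R_\psi$ is $B\sqrt{2\Lambda/n}+O(\sqrt B)$, which is eventually less than
$(B-1)/2$.

For (ii) and (iii), let $\theta^*=1$, so that $\Delta=0$. Let $\calW=[-1,1]$,
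$R_{\calW}=1$ and $\delta=10^{-3}$, so that $\Lambda<8$. We use the increasing
function
\[
r(w)=320w+\frac{w^2-1}{2}+r_0 .
\]
In (ii) we take $r_0=320$, which gives $r\ge0$ and $R_r=640$. In (iii) we take
$r_0=0$, which gives $R_r=320$. In both cases $\rho_0<1/\sqrt n$, and the
right-hand side of \eqref{eq:old} equals $640\rho_0+\sqrt{2\Lambda/n}$.

For large $n$, let $y\in\{-1,1\}$ have mean $\mu:=320\rho_0+2/\sqrt n$, and let
$\bar y$ be the sample mean. The expected and empirical risks are $1-\mu w$ and
$1-\bar yw$, and so $w^*=1$. If $\bar y\le\mu-3/\sqrt n$, then
$\bar y<319\rho_0=\rho_0r'(-1)$. Hence $\widehat w=-1$ and
\[
\calE=2\mu=640\rho_0+4/\sqrt n>640\rho_0+\sqrt{2\Lambda/n}.
\]
The labels are bounded and their variance tends to $1$ as $n\to\infty$. By the
central limit theorem for triangular arrays, the probability that
$\bar y\le\mu-3/\sqrt n$ tends to $\Pr[N(0,1)\le-3]>0.0013>\delta$. \qed

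%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix: Proof of Printed Bound for Ridge Regularization}
\label{app:ridge}

We first check that
\begin{equation}\label{eq:num}
\frac{4\Lambda}{3\sqrt A}+1\le\sqrt{2\Lambda}.
\end{equation}
With $s:=\sqrt{2\Lambda}>\sqrt{2\log2}>7/6$, this is equivalent to
$s^2/(s-1)\le\sqrt{72+9s^2/8}$. For $s\le2$, the left-hand side is decreasing and
thus at most $49/6<\sqrt{72}$. For $s\ge2$, it is at most $s+2$, and
$72+9s^2/8-(s+2)^2=(s-16)^2/8+36>0$.

Let $B:=\sup_{\calW}\|\w\|_2\le R_{\calW}$, so that $r\ge0$ and $R_r=B^2/2$. Denote
the first and third terms of \eqref{eq:old}, with $c=2$, by $T_1$ and $T_3$.
Substituting $\rho_0$ in \eqref{eq:main} and using \eqref{eq:num}, we have
\begin{equation}\label{eq:ridge}
\calE\le\frac{L_\ell R_\psi}{\sqrt n}
\left(\frac{4\Lambda B}{3\sqrt A}+2B\sqrt A+R_{\calW}\right)
+L_\ell L_\psi R_{\calW}\Delta
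\le T_1+L_\ell L_\psi R_{\calW}\Delta .
\end{equation}
Put $Q:=L_\ell R_\psi B$, $u:=L_\ell L_\psi R_{\calW}\Delta/Q$ and
$q:=\sqrt{n/(4A)}$. Then $T_1\ge Q/q$ and $T_3=Q\sqrt{uq}$. If $u\le q$, the last
term $Qu$ of \eqref{eq:ridge} is at most $T_3$. If $u>q$, then
$T_1+T_3\ge Q(1/q+q)\ge2Q\ge\calE$, because every prediction has absolute value at
most $BR_\psi$. In either case $\calE\le T_1+T_3$. \qed

\end{document}
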